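# Optimal Safety Guarantees for Iterating One Gaussian Process Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety certificate for Gaussian process (GP) dynamics can be assembled from the probabilities $p_t$ that the model maps one section of a tube into the next. Polymenakos et al. combine these numbers by multiplying them. We determine how well they can be combined when the same GP sample drives every step. Multiplication is then invalid, but one can do much better than the union bound. We give an explicit function $\psi$ such that a trajectory starting in the tube stays there with probability at least $\prod_t\psi(p_t)$. Conversely, for all $p_t\in(1/2,1)$ we construct scalar systems whose safety probability is, in the limit, at most this product with its smallest factor deleted. The longest certifiable horizon is therefore determined to within one step. The underlying result is an optimal Gaussian correlation inequality for convex sets that need not be symmetric or centred. It also extends the simplex mean width theorem to convex Lipschitz functions.

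## I. Introduction

A GP model of a dynamical system predicts several steps ahead by taking its own output as the next input. The resulting law is intractable, so formal guarantees are usually built from statements about single steps.

Polymenakos et al. [1] surround a predicted trajectory with a tube. For each step they bound the probability $p_t$ that the GP maps the whole current section into the next one. Their main theorem is a recursion which, once unrolled, multiplies these probabilities.

That recursion is correct if the GP is redrawn independently at every step. However, the model adopted in [1] is one unknown function sampled from a GP, and then the steps are dependent. The union bound $1-\sum_t(1-p_t)$ remains valid, but it becomes vacuous once the one-step risks add up to one.

We ask for the best guarantee that the numbers $p_t$ imply. For arbitrary events the answer is the union bound. Here each step imposes a *convex* constraint on a Gaussian sample, and this forces an answer close to the product. Our contributions are the following.

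- We prove the bound $\prod_t\psi(p_t)$ for arbitrary means, kernels and feedback policies. No function larger than $\psi$ is admissible.
- We construct systems, using ordinary GP regression, which show that no rule based on the $p_t$ can gain more than one factor of this product. They also refute the recursion of [1] for a single sample.
- We find, for every horizon, the exact worst-case expected value of the largest standardised excess of the one-step suprema over their means.

## II. Related Work

Hewing et al. [2] and Ridderbusch et al. [3] show that treating successive GP evaluations as independent can misjudge the spread of trajectories. Koller et al. [4] and Prajapat et al. [5] construct reachable sets under a bound on the RKHS norm of the dynamics. Such methods use more information than the $p_t$, so our examples do not limit them.

Royen [6] proved that the Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures. Nakamura and Tsuji [7] extended this to sets with Gaussian barycentre at the origin, and gave functional versions; see also [8]. Tube constraints generally satisfy neither hypothesis, because the mean function varies across the tube.

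The closest work is that of Mulgund [9], [10], which treats half-spaces. In [9] he proves the weak simplex and simplex mean width conjectures. In [10] he shows that the regular simplex minimises the measure of an intersection of $H$ half-spaces of equal measure. A convex set of given measure can have arbitrarily many facets, so these theorems do not cover our events.

We borrow three ideas from [9]: centring by exponential tilts, deriving the centred inequality from Royen's by self-convolution, and adding a common Gaussian variable. After a change of variable, $\log\psi$ appears there as an auxiliary potential. Minimising over tilts also parallels Gurvits's capacity method [11]. Our examples use Ball's method for sections of the cube [12] and the flat limit of kernel interpolation [13].

To our knowledge, the inequality for general convex sets, its optimality and its consequences below are new.

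## III. Optimal Bounds for Multi-Step Ahead Predictions

Let $f$ be an $\mathbb R^n$-valued GP on $\mathbb R^n\times U$ with continuous sample paths. It is drawn once, and the state evolves as
$$x_{t+1}=f(x_t,\pi_t(x_t)).$$
The policies $\pi_t$ are continuous, and constant in the open-loop case. The initial state $x_0$ is independent of $f$. We write $\gamma$ for standard Gaussian measure in any dimension, and $\phi,\Phi$ for the standard normal density and distribution function.

### A. Prediction with one sampled function

Fix a norm, deterministic predictions $\hat x_t$ and radii $K_t$. Define
$$I_t=\{x:\|x-\hat x_t\|\le K_t\},\qquad M_t=\sup_{x\in I_{t-1}}\|f(x,\pi_{t-1}(x))-\hat x_t\|,\qquad p_t=P(M_t\le K_t).$$
In this notation, Theorem 1 of [1] asserts that
$$P(x_t\in I_t)\ge p_t\,P(x_{t-1}\in I_{t-1}).\tag{1}$$
Its proof removes a conditioning on $\{x_{t-1}\in I_{t-1}\}$. With a single sample, that event carries information about $M_t$.

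### B. The optimal product rule

For $p=\Phi(c)$, put
$$\psi(p)=\inf_{a\ge0}\int_{-\infty}^{c}e^{az}\,d\gamma(z)=\inf_{a\ge0}e^{a^2/2}\,\Phi(c-a),\tag{2}$$
with $\psi(0)=0$ and $\psi(1)=1$. This function is nondecreasing and vanishes on $[0,1/2]$. It satisfies $0<\psi(p)<p$ on $(1/2,1)$, and
$$\psi(1-q)=1-q-(1+o(1))\,q^2\log(1/q)\qquad(q\to0).\tag{3}$$

**Theorem 1.** *For every system and tube as above,*
$$P(x_t\in I_t\text{ for all }0\le t\le H)\ \ge\ P(x_0\in I_0)\prod_{t=1}^H\psi(p_t).$$

All proofs are in Section VI. The theorem rests on the following geometric statement.

**Proposition 1.**

*(a) For closed convex sets $C_1,\dots,C_H\subseteq\mathbb R^N$ and every $\theta\in\mathbb R^N$,*
$$\int_{C_1\cap\dots\cap C_H}e^{\langle\theta,x\rangle}\,d\gamma(x)\ \ge\ \prod_{t=1}^H\psi(\gamma(C_t)).$$
*In particular, $\gamma(\bigcap_tC_t)\ge\prod_t\psi(\gamma(C_t))$.*

*(b) For $H\ge2$ and $p_1,\dots,p_H\in(1/2,1)$, there are half-spaces $C_t\subset\mathbb R^{H-1}$ with $\gamma(C_t)=p_t$ and*
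$$\gamma\Big(\bigcap_tC_t\Big)\le\frac{\prod_t\psi(p_t)}{\min_t\psi(p_t)}.$$

Take all $p_t$ equal in (b) and let $H\to\infty$. This shows that $\psi$ is the largest function on $(1/2,1)$ for which such a product inequality holds. For $p\le1/2$, two opposite half-spaces force the value zero.

The configurations in (b) can be realised by GP dynamics.

**Theorem 2.** *Let $H\ge2$, $p_1,\dots,p_H\in(1/2,1)$ and $\eta>0$. There is a system with scalar state and scalar open-loop input such that the tube $I_t=[-1,1]$ has one-step probabilities exactly $p_t$, $P(x_0\in I_0)\ge1-\eta$, and*
$$P(x_H\in I_H)\le\frac{\prod_t\psi(p_t)}{\min_t\psi(p_t)}+\eta .$$
*For $H=2$ the right-hand side can be replaced by $p_1+p_2-1+\eta$.*

Since $p_1+p_2-1<p_1p_2$, recursion (1) fails after two steps. The same example shows that an update using only $P(x_{t-1}\in I_{t-1})$ and $p_t$ cannot improve on the union bound. Theorem 1 improves on it by treating all steps together.

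Let $S_H(p)$ be the infimum of $P(x_t\in I_t\text{ for all }t\le H\mid x_0\in I_0)$ over all systems and tubes with every $p_t\ge p$.

**Corollary 1.** *For $H\ge2$ and $p\in(1/2,1)$,*
$$\psi(p)^H\le S_H(p)\le\psi(p)^{H-1}.$$
*Given $\epsilon\in(0,1)$, let $H^*=\lfloor\log(1-\epsilon)/\log\psi(p)\rfloor$. The bounds $p_t\ge p$ certify safety at level $1-\epsilon$ for every horizon $H\le H^*$, and for no horizon $H\ge H^*+2$.*

Together with (3), this gives the size of the error in (1). If a fixed budget $\epsilon$ is divided equally, so that $p=1-\epsilon/H$, then
$$p^H-S_H(p)\sim e^{-\epsilon}\epsilon^2\,\frac{\log H}{H}\qquad(H\to\infty).$$
Thus the product overstates safety by a vanishing amount. The union bound understates it by an amount tending to $e^{-\epsilon}-1+\epsilon>0$.

### C. Bounds from expected suprema

In [1], each $p_t$ is estimated from bounds on an expected supremum and on a variance. For this kind of information we obtain a comparison that is exact at every horizon.

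Let $\sigma_t>0$ bound the standard deviation of $\langle y,f(x,\pi_{t-1}(x))\rangle$ for all $x\in I_{t-1}$ and all $y$ in the dual unit ball. Set
$$\Delta=\max_{1\le t\le H}\frac{M_t-\mathbb EM_t}{\sigma_t}.$$

**Theorem 3.** *Let $H\ge2$, and let $Z,Z_1,\dots,Z_H$ be standard normal variables, independent of each other and of $f$. For all $s\in\mathbb R$,*
$$P\Big(\sqrt{1-\tfrac1H}\,\Delta+\tfrac{1}{\sqrt H}Z\le s\Big)\ge\Phi(s)^H,\qquad\text{and hence}\qquad \mathbb E\Delta\le\sqrt{\tfrac{H}{H-1}}\;\mathbb E\max_tZ_t .$$
*The systems of Theorem 2 with equal $p_t$ approach equality in both. Both inequalities also hold for $\Delta=\max_tF_t$, where the $F_t$ are convex $1$-Lipschitz functions of a standard Gaussian vector with $\mathbb EF_t\le0$.*

For linear $F_t$ this is the inequality of [9]. The general case gives the sharp constant for the Gaussian width $W(T)=\int\sup_{y\in T}\langle y,x\rangle\,d\gamma(x)$ of a union. If $T_1,\dots,T_H$ are nonempty subsets of the Euclidean unit ball, then
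$$W(T_1\cup\dots\cup T_H)\le\max_tW(T_t)+\sqrt{\tfrac{H}{H-1}}\;\mathbb E\max_tZ_t .$$
Equality holds when the $T_t$ are the vertices of a centred regular simplex with unit circumradius.

### D. Using the bounds in a safety check

Write $r(s)=\phi(s)/\Phi(s)$. For every real $s$,
$$\psi\big(\Phi(s+r(s))\big)=e^{r(s)^2/2}\,\Phi(s).\tag{4}$$
Suppose a one-step method certifies $p_t\ge1-\bar q_t>1/2$. Choose any $s$ with $\Phi(s+r(s))\le1-\bar q_t$. By monotonicity, the right-hand side of (4) is a valid factor in Theorem 1. Repairing (1) therefore costs one scalar search per step. Over short horizons the union bound can be larger, and one should report the better of the two.

## IV. Examples

### A. A scalar system with a squared exponential kernel

The system behind Theorem 2 has the form
$$f(x,u)=\alpha(u)\beta(x)+h(u).$$
The functions $\alpha$ and $\beta$ are known. The term $h$ is the posterior of a GP with kernel $e^{-(u-u')^2/2}$, trained on repeated noisy observations at $H$ closely spaced inputs. The control sequence visits these inputs in order.

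Smoothness of the prior makes the finite difference of order $H-1$ of the visited values negligible. The errors therefore satisfy, in the limit, one linear relation with alternating signs.

The mean moves the state alternately to the two ends of $[-1,1]$. The relation then says that a positive combination of the outward errors vanishes, so a favourable error at one step must be offset at the others. Outside $[-1,1]$ the mean is steep, which prevents the trajectory from returning.

### B. Comparison of the bounds

The table gives rounded values for $p=0.99$. The true worst case lies between the two middle bounds.

| $H$ | Union bound | Guarantee $\psi(p)^H$ | Example $\psi(p)^{H-1}$ | Recursion (1) |
|---|---|---|---|---|
| 50 | 0.5 | 0.593 | 0.600 | 0.605 |
| 100 | 0 | 0.352 | 0.356 | 0.366 |
| 500 | 0 | 0.00541 | 0.00547 | 0.00657 |

## V. Conclusions and Future Work

When one GP sample drives all steps, the best multiplicative rule replaces each $p_t$ by $\psi(p_t)$. At a common one-step risk, no rule using the same information extends the certified horizon by more than one step.

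We have not determined $S_H(p)$ exactly for $H\ge3$. The remaining factor $1/\psi(p)$ is independent of $H$ and close to one for small risks, but it is unbounded as $p\downarrow1/2$. We conjecture that $S_H(p)$ is the Gaussian measure of the centred regular simplex with $H$ facets and inradius $\Phi^{-1}(p)$. This would extend [10] from half-spaces to convex sets.

## VI. Proofs

We use the following published results.

- **(R)** If $g_1,\dots,g_H$ are even and log-concave, then $\int\prod_tg_t\,d\gamma\ge\prod_t\int g_t\,d\gamma$. This is [6], applied to level sets and iterated.
- **(P)** Marginals of log-concave functions are log-concave [14].
- **(LV)** A log-concave density on $\mathbb R^N$ with mean zero and identity covariance is at least $2^{-8N}$ on the ball of radius $1/9$ about the origin [15, Theorem 5.14].
- **(BL)** Suppose unit vectors $v_t$ and weights $\kappa_t>0$ satisfy $\sum_t\kappa_tv_tv_t^{\top}=I$. Then for nonnegative measurable $g_t$ on $\mathbb R$,
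$$\int\prod_tg_t(\langle v_t,x\rangle)^{\kappa_t}\,d\gamma\le\prod_t\Big(\int g_t\,d\gamma\Big)^{\kappa_t}.$$
This is the geometric Brascamp–Lieb inequality [12], applied to $g_t\phi$.
- **(I)** If $F$ is convex and $1$-Lipschitz with $\int F\,d\gamma\le0$, then $\gamma(F\le b)\ge\Phi(b)$ for $b\ge0$. Indeed, the median of $F$ is at most its mean [16], and Gaussian isoperimetry [17] applies to $\{F\le0\}$.

### Properties of $\psi$

The integral in (2) increases with $c$. For $c\le0$ it tends to zero as $a\to\infty$.

For $c>0$ it is strictly convex in $a$, has derivative $-\phi(c)$ at $a=0$, and tends to infinity. It therefore has a unique minimiser $a(c)>0$, and $0<\psi(p)<p$. Differentiation shows that this minimiser is characterised by $a=r(c-a)$.

Given $s$, the number $c=s+r(s)=\mathbb E[s-Z\mid Z\le s]$ is positive, and $a=r(s)$ solves this equation. This proves (4).

For (3), write
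$$\log\frac{p}{\psi(p)}=\max_{a\ge0}\Big\{\int_0^ar(c-z)\,dz-\frac{a^2}2\Big\}.$$
Since $r$ is decreasing, this quantity lies between $r(c)^2/2$ and $a(c)^2/2$.

Put $s=c-a(c)$. Then $c=s+r(s)\le2\max(s,0)+1$, so $s\to\infty$ as $c\to\infty$. Hence $c\,a(c)=c\,r(s)\to0$, which gives $a(c)\sim r(c)$. Finally, with $q=1-\Phi(c)$ we have $r(c)\sim cq$ and $c^2\sim2\log(1/q)$. This proves (3). ∎

### Proof of Proposition 1

We begin with the centred correlation inequality of [7], [8], with an additional exponential factor. The argument is the self-convolution proof used in [9].

**Lemma 1.** *Let $g_1,\dots,g_H:\mathbb R^N\to[0,\infty)$ be log-concave, with $\int g_t\,d\gamma=1$ and $\int x\,g_t\,d\gamma=0$. Then for every $\theta$,*
$$J(\theta;g):=\int e^{\langle\theta,x\rangle}\prod_tg_t(x)\,d\gamma(x)\ge1 .$$

*Proof.* Define
$$(Tg)(u)=\int g\Big(\frac{u+v}{\sqrt2}\Big)\,g\Big(\frac{u-v}{\sqrt2}\Big)\,d\gamma(v).$$
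By (P), $Tg_t$ is log-concave. The measure $(Tg_t)\gamma$ is the law of $(X+X')/\sqrt2$, where $X,X'$ are independent with law $g_t\gamma$. It thus has mean zero and the same nonsingular covariance as $g_t\gamma$.

Write $J(\theta;g)^2$ as a double integral and substitute $x=(u+v)/\sqrt2$, $x'=(u-v)/\sqrt2$. This substitution preserves $\gamma\otimes\gamma$. For fixed $u$, each $g_t(x)g_t(x')$ is even and log-concave in $v$. Hence (R) gives
$$J(\theta;g)^2\ge J(\sqrt2\,\theta;Tg).$$
After $k$ iterations,
$$J(\theta;g)^{2^k}\ge J(2^{k/2}\theta;T^kg)\ge\int_{\langle\theta,x\rangle\ge0}\prod_tT^kg_t\,d\gamma .$$

The covariances do not depend on $k$. By (LV), all the $T^kg_t$ are therefore bounded below by a fixed positive constant on a fixed ball about the origin. The last integral is thus bounded away from zero uniformly in $k$, which forces $J(\theta;g)\ge1$. ∎

*Part (a).* If some $\gamma(C_t)\le1/2$, the claim is trivial. A closed set of measure one is all of $\mathbb R^N$ and may be discarded. So assume $\gamma(C_t)=\Phi(c_t)$ with $0<c_t<\infty$.

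The origin is interior to $C_t$, since otherwise $C_t$ would lie in a half-space of measure $1/2$. Hence
$$L_t(y)=\int_{C_t}e^{\langle y,x\rangle}\,d\gamma(x)$$
tends to infinity as $|y|\to\infty$, and has a minimiser $y_t$. Because $\nabla L_t(y_t)=0$, the function
$$g_t(x)=\frac{e^{\langle y_t,x\rangle}\mathbf 1_{C_t}(x)}{L_t(y_t)}$$
satisfies the hypotheses of Lemma 1.

We claim that $L_t(y_t)\ge\psi(\gamma(C_t))$. This is clear if $y_t=0$. Otherwise, let $D=\{x:\langle y_t,x\rangle\le c_t|y_t|\}$, which has the same measure as $C_t$. The integrand is at least $e^{c_t|y_t|}$ on $C_t\setminus D$, and at most that value on $D\setminus C_t$. Therefore
$$L_t(y_t)\ge\int_De^{\langle y_t,x\rangle}\,d\gamma=e^{|y_t|^2/2}\,\Phi(c_t-|y_t|)\ge\psi(\gamma(C_t)).$$

Lemma 1, applied with the vector $\theta-\sum_ty_t$, now gives
$$\int_{\bigcap_tC_t}e^{\langle\theta,x\rangle}\,d\gamma\ge\prod_tL_t(y_t)\ge\prod_t\psi(\gamma(C_t)).$$

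*Part (b).* Let $c_t=\Phi^{-1}(p_t)$ and $a_t=a(c_t)>0$. Since $H\ge2$, there is $\lambda>0$ with $\sum_ta_t^2/(\lambda^2+a_t^2)=1$. Put
$$w_t=\frac{a_t}{\sqrt{\lambda^2+a_t^2}},\qquad\kappa_t=1-w_t^2,$$
so that $|w|=1$ and $\sqrt{\kappa_t}\,a_t=\lambda w_t$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^H$ onto $w^\perp$. Define unit vectors $v_t=\Pi e_t/\sqrt{\kappa_t}$. Then
$$\sum_t\kappa_tv_tv_t^\top=\Pi,\qquad\sum_t\kappa_ta_tv_t=\lambda\,\Pi w=0 .$$

In $w^\perp$, take $C_t=\{x:\langle v_t,x\rangle\le c_t\}$, and set $g_t(z)=e^{a_tz}\mathbf 1_{\{z\le c_t\}}$. The second identity shows that $\prod_tg_t(\langle v_t,x\rangle)^{\kappa_t}$ is exactly the indicator of $\bigcap_tC_t$. The first identity allows us to apply (BL):
$$\gamma\Big(\bigcap_tC_t\Big)\le\prod_t\psi(p_t)^{1-w_t^2}\le\frac{\prod_t\psi(p_t)}{\min_t\psi(p_t)} .$$
The last step uses $\sum_tw_t^2=1$. ∎

### Proof of Theorem 1

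Choose a countable dense set of pairs $(x,y)$, with $x\in I_{t-1}$ and $y$ in the dual unit ball. By continuity, $M_t=\sup_j\zeta_{tj}$, where the $\zeta_{tj}$ are the corresponding variables $\langle y,f(x,\pi_{t-1}(x))-\hat x_t\rangle$. These are jointly Gaussian.

Let $M_t^{(k)}=\max_{j\le k}\zeta_{tj}$. The variables with $t\le H$ and $j\le k$ can be written as affine functions of one standard Gaussian vector. Each event $\{M_t^{(k)}\le K_t\}$ is then a closed convex set of measure at least $p_t$. By Proposition 1(a) and the monotonicity of $\psi$,
$$P(M_t^{(k)}\le K_t\text{ for all }t)\ge\prod_t\psi(p_t).$$

As $k\to\infty$, these events decrease to $E=\{M_t\le K_t\text{ for all }t\}$. The event $E$ is independent of $x_0$. On $E\cap\{x_0\in I_0\}$, induction gives $x_t\in I_t$ for every $t\le H$. ∎

### Proof of Theorem 2

Take $c_t,w_t,\kappa_t,v_t$ from the proof of Proposition 1(b). Let $Y_t^*=\langle v_t,X\rangle$, with $X$ standard Gaussian on $w^\perp$. For $i\ne j$,
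$$\operatorname{Cov}(Y_i^*,Y_j^*)=-\frac{w_iw_j}{\sqrt{\kappa_i\kappa_j}}.$$
All limits below are taken as $\delta\downarrow0$, with $H$ and the $p_t$ fixed.

*The posterior.* Put $b_t=\binom{H-1}{t-1}$ and $\varepsilon_t=(-1)^{H-t}$. Give $h$ the centred prior with kernel $e^{-(u-u')^2/2}$. At the input $t\delta$, make $m_t=\lceil b_t^2/(\delta w_t^2)\rceil$ observations with noise variance $\delta^{2H-4}$, and let all observed values be zero.

Let $\Gamma$ be the prior covariance of $(h(t\delta))_{t=1}^H$, and let $D=\operatorname{diag}(\sqrt{\delta m_t})$. The posterior mean is zero. The posterior covariance $\Sigma$ satisfies $\Sigma^{-1}=\Gamma^{-1}+\delta^{3-2H}D^2$, that is,
$$\delta^{3-2H}D\Sigma D=(I+B)^{-1},\qquad B=\delta^{2H-3}D^{-1}\Gamma^{-1}D^{-1}.\tag{5}$$

For $0\le j\le H-1$, define the finite differences $\partial^jy=\sum_{i=0}^j(-1)^{j-i}\binom ji y_{1+i}$. Under the prior, the scaled differences $\delta^{-j}\partial^j$ of $(h(t\delta))_t$ converge in $L^2$ to the derivatives $h^{(j)}(0)$. These derivatives have a nonsingular covariance, because the spectral density of the kernel is positive. Hence, up to constant factors independent of small $\delta$,
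$$y^\top\Gamma^{-1}y\asymp\sum_{j=0}^{H-1}\delta^{-2j}(\partial^jy)^2 .$$

Now $\partial^{H-1}(D^{-1}z)=\langle\omega_\delta,z\rangle$, where $\omega_{\delta,t}=\varepsilon_tb_t/\sqrt{\delta m_t}$. The vector $\omega_\delta$ converges to the unit vector $\omega=(\varepsilon_tw_t)_t$. Separating the term $j=H-1$ gives, for a constant $A$,
$$(A\delta)^{-1}\omega_\delta\omega_\delta^\top\preceq B\preceq A\big(\delta^{-1}\omega_\delta\omega_\delta^\top+\delta I\big).$$
Matrix inversion reverses this order, so $(I+B)^{-1}\to I-\omega\omega^\top$.

From now on $h$ denotes the posterior process. Let $s_t>0$ be the standard deviation of $h(t\delta)$, and put $Y_t=\varepsilon_th(t\delta)/s_t$. By (5), $s_t\to0$ and the covariance of $Y$ converges to that of $Y^*$.

*The system.* Let $s_*=\min_ts_t$. For small $\delta$, define $c_t'$ by $\Phi(c_t')=p_t+\Phi(-1/s_t)$, so that $c_t'\to c_t$. Choose a continuous $\alpha$ with $\alpha(t\delta)=\varepsilon_t(1-c_t's_t)$, and set
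$$\beta(x)=\min\Big\{\frac{|x|}\delta,1\Big\}+\frac{3(|x|-1)_+}{\delta s_*}.$$
Take $f(x,u)=\alpha(u)\beta(x)+h(u)$, inputs $u_{t-1}=t\delta$, and $x_0\sim\mathcal N(0,\delta)$. Let $K_t=1$ and $\hat x_t=0$, which is the trajectory of the mean function started at zero. The dynamics are
$$\varepsilon_tx_t=(1-c_t's_t)\,\beta(x_{t-1})+s_tY_t .\tag{6}$$

Assume $\delta$ is small enough that $\delta\le1/2$, $s_t\le1$ and $c_t's_t\le1/4$ for all $t$. Since $\beta$ maps $[-1,1]$ onto $[0,1]$,
$$M_t=\max\{1+s_t(Y_t-c_t'),\ -s_tY_t\}.\tag{7}$$
Thus $M_t\le1$ exactly when $-1/s_t\le Y_t\le c_t'$. This event has probability $p_t$.

*Leaving the tube.* With probability tending to one, $\delta\le|x_0|\le1$ and $s_t|Y_t|\le1/4$ for all $t$. On this event, (6) has three consequences.

1. By induction, $\beta(x_{t-1})\ge1$ and $|x_t|\ge1/2$ for all $1\le t\le H$.
2. If $Y_t\ge c_t'+\delta$, then $|x_t|\ge1+\delta s_*$.
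3. If $t<H$ and $|x_t|\ge1+\delta s_*$, then $\beta(x_t)\ge4$, so $|x_{t+1}|\ge11/4\ge1+\delta s_*$.

It follows that
$$P(x_H\in I_H)\le P(Y_t<c_t'+\delta\text{ for all }t)+o(1)\longrightarrow P(Y_t^*\le c_t\text{ for all }t).$$
Proposition 1(b) bounds this limit. For $H=2$ we have $Y_2^*=-Y_1^*$, and the limit equals $p_1+p_2-1$. Taking $\delta$ small completes the proof. ∎

Corollary 1 follows from Theorems 1 and 2 by letting $\eta\to0$.

### Proof of Theorem 3

Let the $F_t$ be convex and $1$-Lipschitz on $\mathbb R^N$, with nonpositive Gaussian means. The functions
$$G_t(x,z)=\sqrt{1-1/H}\,F_t(x)+z/\sqrt H$$
have the same three properties on $\mathbb R^{N+1}$.

Fix $s$, and put $a=r(s)$ and $b=s+a>0$. By (I), each convex set $\{G_t\le b\}$ has measure at least $\Phi(b)$. Apply Proposition 1(a) with $\theta=(0,a\sqrt H)$, and then (4):
$$\int e^{a\sqrt H z}\,\mathbf 1_{\{\max_tG_t\le b\}}\,d\gamma\ \ge\ \psi(\Phi(b))^H=e^{Ha^2/2}\,\Phi(s)^H .$$
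Translating $z$ by $a\sqrt H$ raises every $G_t$ by $a$. The left-hand side therefore equals $e^{Ha^2/2}\,\gamma(\max_tG_t\le s)$, which proves the first inequality.

This inequality says that $\max_tG_t$ is stochastically dominated by $\max_tZ_t$. Taking expectations gives the second.

For the GP, apply this to $F_t=(M_t^{(k)}-\mathbb EM_t)/\sigma_t$, with $M_t^{(k)}$ as in the proof of Theorem 1. Here $\mathbb EM_t$ is finite because $M_t$ is the supremum of an almost surely bounded Gaussian process. Each $F_t$ is convex and $1$-Lipschitz with nonpositive mean. Letting $k\to\infty$ gives both claims.

For sharpness, take equal $p_t$ in Theorem 2 and $\sigma_t=s_t$. By (7),
$$\frac{M_t-1+c_t's_t}{s_t}-Y_t=\big(c_t'-1/s_t-2Y_t\big)_+\longrightarrow0\quad\text{in }L^1 .$$
Hence the law and the mean of $\Delta$ converge to those of $\max_tY_t^*$. Here $w_t=1/\sqrt H$, so the $Y_t^*$ have pairwise correlation $-1/(H-1)$. The variables $\sqrt{1-1/H}\,Y_t^*+Z/\sqrt H$ are then independent standard normals, and both inequalities become equalities in the limit. ∎
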